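\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill $\blacksquare$}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Universal critical values for the realized empirical distribution function of stochastic variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limit law of the realized empirical distribution function (REDF) of spot variance depends on the dynamics of volatility. We ask how much the dynamics can matter, and we find sharp bounds. If future variance is stochastically increasing in current variance, the limit process is at least as correlated as a Brownian bridge, so that Kolmogorov's classical critical values are valid after pointwise studentization. For every one-factor diffusion, the average rank accounts for exactly three quarters of the total variance of the limit. As a result, the distribution-free Cram\'er--von Mises test of Christensen, Thyrsgaard and Veliyev has asymptotic size between 2.86\% and 5\% at the nominal 5\% level. We also determine the worst-case tail of the one-sided Kolmogorov--Smirnov limit over all such diffusions. This yields a simultaneous confidence band that needs only a fixed number of block averages and a Student quantile. The size bound and the band extend to several multi-factor and rough volatility models.
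\end{abstract}

\section{Introduction}

A stochastic volatility model implies a marginal distribution $F$ for the spot variance, and high-frequency data make this implication testable. Building on Li, Todorov and Tauchen (2013), Christensen, Thyrsgaard and Veliyev (2019, CTV hereafter) estimate $F$ from noisy prices by the REDF. They prove a functional central limit theorem and derive goodness-of-fit tests from it.

The null hypothesis of these tests concerns $F$ alone, but their critical values do not. If volatility is run at half speed, $F$ is unchanged and the asymptotic covariance doubles. CTV therefore simulate critical values from a fully specified model, so a rejection may be due to the dynamics rather than to $F$. Their Proposition 3.7 gives an alternative with chi-squared critical values, based on an inequality of Sz\'ekely and Bakirov (2003). They set it aside, because it may be too conservative and because its normalizing constant is hard to compute.

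This raises a question: once its scale is accounted for, how much can the dynamics change the limit law? For general mixing processes there is no bound. In this article, we show that there are sharp bounds for standard volatility models.

First, suppose that future variance is stochastically increasing in current variance, as in all three models fitted by CTV. We prove that independent sampling is then least favourable for the pointwise studentized Kolmogorov--Smirnov statistic, at every level and for every weight function.

Second, for every one-factor diffusion, the normalizing constant of CTV equals $4/3$ times the long-run variance of the ranks. It follows that their chi-squared test can never be very conservative in this class.

Third, we prove a sharp maximal inequality for the limit process of a diffusion. To describe its use, split the sample into $q\geq4$ blocks and let $\hat s$ be the standard error computed from the $q$ average ranks. Then
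\begin{equation}\label{eq:intro}
\text{REDF}\ \pm\ 2\,t_{q-1,\,0.9875}\;\hat s
\end{equation}
is a simultaneous 95\% confidence band for $F$. Here $q$ stays fixed, and nothing need be known about the drift or the volatility of volatility. With $q=10$, the worst-case asymptotic non-coverage lies between 4.99\% and 5\%.

That positive dependence invalidates the classical tests is well known (Gleser and Moore, 1983). For ergodic diffusions, the limit of the empirical distribution function is given in Negri (1998) and Kutoyants (2004), and their covariance formula is our starting point. Negri and Nishiyama (2009), Kutoyants (2010) and Kleptsyna and Kutoyants (2013) construct asymptotically distribution-free tests. These take the diffusion coefficient as known, so that the null specifies the dynamics. The block bootstrap needs no model and is asymptotically exact (B\"uhlmann, 1994), but the number of blocks must diverge, which is demanding for a series as persistent as volatility. A fixed number of blocks suffices for a scalar parameter (e.g., Ibragimov and M\"uller, 2010). For a whole distribution function, the fixed-$b$ subsampling limit is not pivotal (Shao and Politis, 2013); see Chen et al.\ (2026) for recent work on fixed-smoothing bands in quantile regression. We know of no earlier band for $F$ that combines a fixed number of blocks with a tabulated critical value, nor of earlier versions of the sharp bounds below.

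Section 2 introduces the assumptions and Section 3 states the results. Section 4 concludes. All proofs are in the Appendix.

\section{The setting}

Let $V_t$ be the spot variance of a log-price that is recorded, possibly with noise and jumps, at mesh $\Delta_n$ on $[0,T]$. Let $\hat V_t$ be an estimator of $V_t$. The empirical distribution function and the REDF are
\[
F_T(x)=\frac1T\int_0^T1_{\{V_t\le x\}}dt,\qquad F_{n,T}(x)=\frac1T\int_0^T1_{\{\hat V_t\le x\}}dt .
\]
Limits are taken as $T\to\infty$ and $\Delta_n\to0$.

\begin{assumption}\label{a:mix}
$V$ is c\`adl\`ag, stationary and strongly mixing, with coefficients $\alpha_V(t)=O(t^{-\gamma})$ for some $\gamma>1$. Its marginal distribution function $F$ has a bounded derivative.
\end{assumption}

\begin{assumption}\label{a:spot}
There are constants $\eta=o(T^{-1/2})$ such that $\int_0^T1_{\{|\hat V_t-V_t|>\eta\}}dt=o_p(T^{1/2})$.
\end{assumption}

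Assumption \ref{a:mix} is taken from CTV. Assumption \ref{a:spot} is the property that they derive for their pre-averaging estimator, under their rate conditions, in the proofs of Lemmas A.2--A.3. We use nothing else about prices. In particular, our results apply to a directly observed process, with $\hat V=V$.

It is convenient to work with the ranks $U_t=F(V_t)$. For $u,v\in[0,1]$, set
\[
K_t(u,v)=\PP(U_0\le u,U_t\le v)-uv,\qquad C(u,v)=\int_0^\infty\big(K_t(u,v)+K_t(v,u)\big)dt .
\]
Under Assumption \ref{a:mix}, $\sqrt T(F_T-F)$ converges weakly in the uniform topology to $G\circ F$, where $G$ is a continuous centered Gaussian process on $[0,1]$ with covariance $C$ (Dehay, 2005, Theorem 5.2; see also CTV, Theorem 3.5). Under Assumption \ref{a:spot}, $G_{n,T}=\sqrt T(F_{n,T}-F)$ has the same limit. Two numbers summarize its scale:
\[
\tilde\Sigma=\int_0^1C(u,u)du,\qquad \Lambda=\int_0^1\!\!\int_0^1C(u,v)\,du\,dv=2\int_0^\infty\operatorname{cov}(U_0,U_t)dt .
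\]
The first is the normalizing constant of CTV for the Cram\'er--von Mises weight. The second is the long-run variance of the ranks.

\subsection{Two classes of dynamics}

\begin{assumption}\label{a:mono}
For all $t>0$ and $v\in[0,1]$, the function $u\mapsto K_t(u,v)$ is concave.
\end{assumption}

Equivalently, $V_t$ is stochastically increasing in $V_0$, which is the positive regression dependence of Lehmann (1966). This holds for the L\'evy-driven model of Barndorff-Nielsen and Shephard (2001), where $V_t$ is $e^{-\kappa t}V_0$ plus an independent term. It holds for increasing transforms of Gaussian processes with nonnegative autocorrelation. It also holds for the \emph{refresh process}, which is redrawn from $F$ at the jump times of a Poisson process with rate $\kappa$. In that case $C=2K_0/\kappa$, where $K_0(u,v)=u\wedge v-uv$ is the covariance of the Brownian bridge $\mathbb B$.

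By a \emph{one-factor diffusion} we mean a stationary regular one-dimensional diffusion without killing. The square-root and log-normal models are examples.

\begin{assumption}\label{a:diff}
There are a one-factor diffusion $Y$ and a concave increasing bijection $\tau$ of $[0,\infty)$, possibly random but independent of $Y$, such that $(V_0,V_t)\overset{d}{=}(Y_0,Y_{\tau(t)})$ for each $t$.
\end{assumption}

Assumption \ref{a:diff} implies Assumption \ref{a:mono}, as shown in the Appendix. It restricts only bivariate laws, so $V$ need not be Markov. Besides one-factor diffusions, for which $\tau(t)=t$, it covers two further families.

(a) Let $V$ be a continuous, strictly increasing transform of a stationary Gaussian process whose autocorrelation $\rho$ is positive, continuous, log-convex and tends to zero. Take $Y$ to be the same transform of an Ornstein--Uhlenbeck process, and $\tau=-\log\rho$. This includes log-normal models with several independent factors, and rough models such as $\rho(t)=\exp(-t^{2H})$ with $H<1/2$.

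(b) Let $V$ be a sum of independent square-root factors with mean reversion rates $\kappa_i$ and gamma marginals with shapes $\delta_i$ and a common scale, say one. The pair formed by factor $i$ at times $0$ and $t$ has Laplace transform $L_i^{-\delta_i}$, where $L_i=(1+p)(1+p')-e^{-\kappa_it}pp'$. If $(D_i)$ is Dirichlet with parameters $(\delta_i)$, then $\prod_iL_i^{-\delta_i}=\EE[(\sum_iD_iL_i)^{-\sum_i\delta_i}]$. Hence we can take a square-root process $Y$ and $\tau(t)=-\log\sum_iD_ie^{-\kappa_it}$.

\subsection{Block statistics}

Divide $[0,T]$ into $q$ blocks of length $b=T/q$, and let $F^{(j)}_{n,T}$ be the REDF of block $j$. The average realized rank in that block is $\bar U_j=\int F_{n,T}\,dF^{(j)}_{n,T}$. With $\bar U=q^{-1}\sum_j\bar U_j$, define
\[
\hat\Sigma(x)=\frac bq\sum_{j=1}^q\big(F^{(j)}_{n,T}(x)-F_{n,T}(x)\big)^2,\qquad
\hat s^2=\frac1{q(q-1)}\sum_{j=1}^q(\bar U_j-\bar U)^2 .
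\]
We always use $\hat\Sigma$ with $b\to\infty$ and $b=o(T^{1/3})$. In contrast, $\hat s$ is used with $q$ fixed.

\section{Universal bounds for the REDF}

\subsection{Monotone dynamics}

Under Assumptions \ref{a:mix} and \ref{a:mono}, $K_t\geq0$ and $K_t(u,u)\to u(1-u)$ as $t\to0$. Hence $C(u,u)>0$ on $(0,1)$, and $G$ can be standardized.

\begin{theorem}\label{t:mono}
Under Assumptions \ref{a:mix} and \ref{a:mono}, $\operatorname{corr}(G(u),G(v))\geq\operatorname{corr}(\mathbb B(u),\mathbb B(v))$ for all $u,v\in(0,1)$. Moreover, for every continuous $\beta:(0,1)\to(0,\infty)$ and $c>0$,
\begin{equation}\label{eq:mono}
\PP\Big(\sup_{0<u<1}\frac{\beta(u)|G(u)|}{\sqrt{C(u,u)}}>c\Big)\le
\PP\Big(\sup_{0<u<1}\frac{\beta(u)|\mathbb B(u)|}{\sqrt{u(1-u)}}>c\Big).
\end{equation}
Equality holds for the refresh process.
\end{theorem}

To apply this, we give each level $x$ its own effective sample size, a notion familiar from Markov chain Monte Carlo (e.g., Vehtari et al., 2021). Fix any constant $\bar N>0$ and set
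\[
N(x)=T\min\big\{F_{n,T}(x)(1-F_{n,T}(x))/\hat\Sigma(x),\ \bar N\big\},
\]
with $N(x)=T\bar N$ if $\hat\Sigma(x)=0$.

\begin{corollary}\label{c:ks}
Under Assumptions \ref{a:mix}--\ref{a:mono}, for every $c>0$,
\[
\limsup\PP\Big(\sup_x\sqrt{N(x)}\,|F_{n,T}(x)-F(x)|>c\Big)\le\PP\big(\sup_u|\mathbb B(u)|>c\big).
\]
Equality holds for the refresh process with $\kappa\le2\bar N$.
\end{corollary}

Thus the textbook value $1.358$ gives a valid 5\% test, whether volatility diffuses or jumps.

\subsection{A three-quarter law}

The ratio $\Lambda/\tilde\Sigma$ is the share of $\EE\int_0^1G(u)^2du$ that is carried by the single variable $\int_0^1G(u)du$.

\begin{theorem}\label{t:34}
Let Assumption \ref{a:mix} hold.\\
\textnormal{(i)} Under Assumption \ref{a:mono}, $\Lambda\geq\frac12\tilde\Sigma$, with equality for the refresh process.\\
\textnormal{(ii)} Under Assumption \ref{a:diff}, $\Lambda\geq\frac34\tilde\Sigma$, with equality if and only if $\tau$ is a.s.\ linear.\\
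\textnormal{(iii)} In particular, $\Lambda=\frac34\tilde\Sigma$ for every one-factor diffusion. If it solves $dV_t=\mu_V(V_t)dt+\sigma_V(V_t)dW_t$ and $f=F'$, then
\begin{equation}\label{eq:closed}
\tilde\Sigma=\frac43\int_{\{0<F<1\}}\frac{F(x)^2(1-F(x))^2}{\sigma_V(x)^2f(x)}dx .
\end{equation}
\end{theorem}

Part (iii) can be read in terms of rank correlations between $V_0$ and $V_t$. For any such diffusion, the integral over $t$ of Spearman's rho is $3/2$ times that of Spearman's footrule. By (ii), this restriction fails in examples (a) and (b) unless the autocorrelation is exponential.

Now consider the test of CTV with the Cram\'er--von Mises weight. It rejects if $\int G_{n,T}^2dF/\tilde\Sigma$ exceeds $\chi^2_{1-\alpha}$, the $(1-\alpha)$-quantile of the chi-squared law with one degree of freedom. Here and below, $Z,Z_1,Z_2,\ldots$ are independent standard normal variables.

\begin{corollary}\label{c:size}
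Let Assumptions \ref{a:mix}--\ref{a:spot} hold and $\alpha\le0.15$. Put $\theta=1/2$ under Assumption \ref{a:mono} and $\theta=3/4$ under Assumption \ref{a:diff}. The size of the test converges to a limit $\alpha^*$ with
\begin{equation}\label{eq:size}
\PP\big(\theta Z^2+1-\theta>\chi^2_{1-\alpha}\big)\le\alpha^*\le\alpha .
\end{equation}
The same is true if $\tilde\Sigma$ is replaced by $\int\hat\Sigma\,dF$.
\end{corollary}

The upper bound is due to CTV, and the lower bound is new. At $\alpha=5\%$, it gives $\alpha^*\geq0.97\%$ under Assumption \ref{a:mono} and $\alpha^*\geq2.86\%$ under Assumption \ref{a:diff}. There is little room for improving the latter range: the proof exhibits one-factor diffusions along which $\alpha^*$ tends to $5\%$, and others along which it tends to about $3.04\%$.

\subsection{A confidence band from a fixed number of blocks}

Our main result shows that the single number $\Lambda$ also controls the supremum of $G$. For $\nu\in\{3,4,\ldots\}$, let $S>0$ be independent of $G$, with $\nu S^2$ chi-squared on $\nu$ degrees of freedom. Let $t_\nu$ be a Student variable and $c_\nu=2\sqrt{\nu/(\nu-2)}$. We include $\nu=\infty$, with $S=1$, $t_\infty=Z$ and $c_\infty=2$.

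\begin{theorem}\label{t:max}
Let Assumption \ref{a:mix} hold and $c\geq c_\nu$.\\
\textnormal{(i)} For every one-factor diffusion,
\begin{equation}\label{eq:one}
\PP\big(\sup_uG(u)>2c\sqrt\Lambda\,S\big)\le2\,\PP(t_\nu>c).
\end{equation}
The right-hand side is the supremum of the left-hand side over all such diffusions.\\
\textnormal{(ii)} Under Assumption \ref{a:diff},
\begin{equation}\label{eq:two}
\PP\big(\sup_u|G(u)|>2c\sqrt\Lambda\,S\big)\le4\,\PP(t_\nu>c).
\end{equation}
The supremum of the left-hand side over one-factor diffusions is at least $4\PP(t_\nu>c)-4\PP(t_\nu>3c)$.
\end{theorem}

The worst case is approached by diffusions that have bottlenecks at many widely separated quantiles in one tail. Along those quantiles, $G$ behaves like a Brownian motion.

\begin{corollary}\label{c:band}
Let Assumptions \ref{a:mix}, \ref{a:spot} and \ref{a:diff} hold, and fix $q\geq4$. If the Student quantile $t_{q-1,1-\alpha/4}$ exceeds $c_{q-1}$, which is the case for all $\alpha\le0.05$, then
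\[
\liminf\PP\Big(\sup_x|F_{n,T}(x)-F(x)|\le2\,t_{q-1,1-\alpha/4}\;\hat s\Big)\geq1-\alpha .
\]
\end{corollary}

For $\alpha=5\%$ this is the band \eqref{eq:intro}. The multiplier of $\hat s$ is $8.35$ for $q=4$ and $5.37$ for $q=10$, and it tends to $4.48$ as $q$ grows.

The band can be quite conservative for a particular model, but the cost in width is bounded. For a one-factor diffusion, $\max_uC(u,u)\geq\tilde\Sigma=4\Lambda/3$. The true 95\% quantile of $\sup|G|$ is therefore at least $2.26\sqrt\Lambda$, against our $4.48\sqrt\Lambda$. Assumption \ref{a:diff} cannot be weakened to Assumption \ref{a:mono}, since $\PP(\sup|G|>4.48\sqrt\Lambda)\approx7\%$ for the refresh process.

Composite hypotheses require no theory for parameter estimators. We reject a family $\{F_\upsilon\}$ if none of its members lies in the band. This test has asymptotic size at most $\alpha$. As $\hat s=O_p(T^{-1/2})$, it is consistent whenever $\inf_\upsilon\sup_x|F_\upsilon(x)-F(x)|>0$.

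Finally, the results rely on both the restrictions on the dynamics and the choice of weight.

\begin{proposition}\label{p:neg}
Fix $c>0$ and $\alpha\le0.15$.\\
\textnormal{(i)} Under Assumption \ref{a:mix} alone, the left-hand sides of \eqref{eq:mono}, with $\beta(u)=\sqrt{u(1-u)}$, and of \eqref{eq:two} can be arbitrarily close to one. The size $\alpha^*$ can be arbitrarily close to zero.\\
\textnormal{(ii)} Let $Q_{AD}=\int_0^1G(u)^2du/(u(1-u))$ be the Anderson--Darling functional. The infimum of $\PP(Q_{AD}>\chi^2_{1-\alpha}\EE[Q_{AD}])$ over one-factor diffusions that satisfy Assumption \ref{a:mix} and have $\EE[Q_{AD}]<\infty$ is zero.
\end{proposition}

\section{Conclusion}

The marginal distribution of spot variance can be tested with tabulated critical values, without a parametric model for its dynamics. Monotonicity makes the Brownian bridge least favourable after pointwise studentization. For diffusions, one long-run variance fixes the mean of the Cram\'er--von Mises limit and sharply bounds the tail of the Kolmogorov--Smirnov limit.

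Our guarantees are asymptotic for each fixed model, and we have not examined finite samples. They do not cover Gaussian models with negative autocorrelations, such as the fractional Ornstein--Uhlenbeck process with $H<1/2$. We also leave open whether, at every level, $\sup|G|/(2\sqrt\Lambda)$ is dominated under Assumption \ref{a:diff} by the maximum modulus of a Brownian motion on $[0,1]$.

\appendix
\section{Appendix}

We use the following known results.

\medskip\noindent
\textbf{(R1)} (Royen, 2015, Theorem 4.) Let $R\geq R_0$ entrywise be nonsingular correlation matrices. Suppose that $R_0$ has positive entries and $R_0^{-1}$ has nonpositive off-diagonal entries. Then every rectangle $\prod_i[-x_i,x_i]$ is at least as likely under $N(0,R)$ as under $N(0,R_0)$.

\medskip\noindent
\textbf{(R2)} (Anderson, 1955.) If $\Gamma_1-\Gamma_0$ is positive semidefinite, then every symmetric convex set is at least as likely under $N(0,\Gamma_0)$ as under $N(0,\Gamma_1)$.

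\medskip\noindent
\textbf{(R3)} Let $Q_\lambda=\sum_i\lambda_iZ_i^2$, with $\lambda_i\geq0$ and $\sum_i\lambda_i=1$. Then $\PP(Q_\lambda>\chi^2_{1-\alpha})\le\alpha$ for $\alpha\le0.215$ (Sz\'ekely and Bakirov, 2003). If the finite vector $\lambda$ majorizes $\lambda'$, then $\PP(Q_\lambda>x)\geq\PP(Q_{\lambda'}>x)$ for $x>2$ (Bakirov, 1995; Roosta-Khorasani and Sz\'ekely, 2015, Theorem 1).

\medskip\noindent
\textbf{(R4)} (It\^o and McKean, 1965; Kutoyants, 2004.) Let $Y$ be a one-factor diffusion with uniform marginal on $(0,1)$. Normalize its scale function $s$ so that the generator is $(d/du)(d/ds)$. Its semigroup $P_r$ is self-adjoint on $L^2(0,1)$ and maps bounded functions to continuous ones for $r>0$. It preserves monotonicity, because two copies of $Y$ can be merged when they meet. For bounded $g$ with mean zero,
\begin{equation}\label{eq:green}
\int_0^\infty\langle g,P_rg\rangle\,dr=\int_0^1\Big(\int_0^zg(u)du\Big)^2ds(z)\in[0,\infty].
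\end{equation}
Indeed, both sides equal $\sup_h\{2\langle g,h\rangle-\int(dh/ds)^2ds\}$.

\medskip
For $z\in(0,1)$, let $e_z(u)=\min\{u/z,(1-u)/(1-z)\}$ be the tent function with peak at $z$. For every $z$,
\begin{equation}\label{eq:tent}
\int_0^1e_z(u)du=\frac12,\qquad\int_0^1e_z(u)^2du=\frac13 .
\end{equation}
For a finite measure $m$ on $(0,1)$, we write $|m|$ for its mass and $C_m(u,v)=\int e_z(u)e_z(v)m(dz)$.

\subsection*{Three auxiliary results}

\begin{lemma}\label{l:block}
Let Assumptions \ref{a:mix}--\ref{a:spot} hold.\\
\textnormal{(i)} For fixed $q\geq2$, $(G_{n,T},T\hat s^2)$ converges weakly to $(G\circ F,\Lambda S^2)$, where $(q-1)S^2$ is chi-squared on $q-1$ degrees of freedom and independent of $G$.\\
\textnormal{(ii)} If $b\to\infty$ and $b=o(T^{1/3})$, then $\sup_x|\hat\Sigma(x)-C(F(x),F(x))|\to0$ in probability.
\end{lemma}
\textbf{Proof.} We have
\[
|1_{\{\hat V_t\le x\}}-1_{\{V_t\le x\}}|\le1_{\{|\hat V_t-V_t|>\eta\}}+1_{\{x-\eta<V_t\le x+\eta\}} .
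\]
The last term integrates to $T(F_T(x+\eta)-F_T(x-\eta))$. This is $o_p(\sqrt T)$ uniformly in $x$, as $F$ is Lipschitz and $G\circ F$ is uniformly continuous. Hence
\begin{equation}\label{eq:latent}
\sup_x\frac1T\int_0^T|1_{\{\hat V_t\le x\}}-1_{\{V_t\le x\}}|dt=o_p(T^{-1/2}).
\end{equation}

(i) By \eqref{eq:latent} and stationarity, each $\sqrt b(F^{(j)}_{n,T}-F)$ converges to a copy $G^{(j)}\circ F$ of $G\circ F$. The convergence is joint and the copies are independent. To see this, replace $\hat V$ by $V$ and delete the first $T^{1/4}$ time units of each block. Both changes are negligible, and the joint characteristic function of finitely many coordinates then factorizes over blocks up to $O(\alpha_V(T^{1/4}))$.

Let $\bar G=q^{-1}\sum_jG^{(j)}$. Then $G_{n,T}$ converges to $\sqrt q\,\bar G\circ F$. Integration by parts gives
\[
\sqrt b(\bar U_j-\bar U)=-\int\sqrt b\big(F^{(j)}_{n,T}-F_{n,T}\big)(x-)\,dF_{n,T}(x).
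\]
The integrand converges weakly, in the uniform topology, to a bounded continuous limit, and $F_{n,T}\to F$ uniformly. So these variables converge jointly with $G_{n,T}$ to $-\int_0^1(G^{(j)}-\bar G)du$. The limits are independent of $\bar G$, and they are the residuals of an i.i.d.\ $N(0,\Lambda)$ sample of size $q$. This proves (i).

(ii) Let $F_T^{(j)}$ be the empirical distribution function of $V$ on block $j$, and $D=q^{-1}\sum_j(F_T^{(j)})^2$. By \eqref{eq:latent}, $\hat\Sigma=b(D-F^2)+O_p(bT^{-1/2})$ uniformly.

Each term of $D(x)$ has variance $O(1/b)$, and two terms $k\geq2$ blocks apart have covariance at most $4\alpha_V((k-1)b)$. Thus $\operatorname{var}D(x)=O(1/T)$, uniformly in $x$. Both $D$ and $\EE D$ are nondecreasing, and the increments of $\EE D$ are at most twice those of $F$. A grid of $M=\lceil T^{1/3}\rceil$ equally spaced quantiles of $F$ therefore gives
\[
\sup_x|D(x)-\EE D(x)|\le O_p\big(\sqrt{M/T}\big)+2/M=o_p(1/b).
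\]
Finally, $b(\EE D-F^2)=2\int_0^b(1-t/b)K_t(F,F)dt$, which tends to $C(F,F)$ uniformly because $|K_t|\le\alpha_V(t)$. \qed

\begin{lemma}\label{l:tent}
Let Assumptions \ref{a:mix} and \ref{a:diff} hold. Then Assumption \ref{a:mono} holds, and there is a measure $m$ with $|m|=4\Lambda$ such that $C_m-C$ is positive semidefinite. If $\tau$ is a.s.\ linear, then $C=C_m$; otherwise $\tilde\Sigma<|m|/3$. For a one-factor diffusion, $m(dz)=2z^2(1-z)^2ds(z)$, where $s$ is the scale function of the ranks.
\end{lemma}
\textbf{Proof.} Replace $Y$ by $F(Y)$, so that (R4) applies. Put $g_u=1_{(0,u]}-u$ and $K^Y_r(u,v)=\langle g_u,P_rg_v\rangle$. This kernel is symmetric. As a function of $u$, it vanishes at $0$ and $1$ and has the nonincreasing derivative $P_rg_v$. It is thus concave and nonnegative, and Assumption \ref{a:mono} follows from $K_t=\EE[K^Y_{\tau(t)}]$.

Let $w(r)$ be the expected right derivative at $r$ of the convex function $\tau^{-1}$. Then $w$ is nondecreasing, and a change of variables gives $C=2\int_0^\infty K^Y_r\,w(r)dr$. Since $C$ is finite and $K^Y_r(u,u)=\|P_{r/2}g_u\|^2>0$ for $0<u<1$, $w$ is finite. So $w(r)=\mu([0,r/2])$ for a measure $\mu$ on $[0,\infty)$. Applying \eqref{eq:green}, polarized, to $P_ag_u$ and $P_ag_v$ yields
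\begin{equation}\label{eq:mix}
C(u,v)=2\int\mu(da)\int_{2a}^\infty K^Y_r(u,v)dr=\int k_{a,z}(u)k_{a,z}(v)\,\xi(da,dz),
\end{equation}
where $k_{a,z}=K^Y_a(\cdot,z)$ and $\xi(da,dz)=2\mu(da)ds(z)$.

Each $k=k_{a,z}$ is continuous and concave, and vanishes at both ends. Hence $k=\int e_y\,\pi(dy)$, where $\pi(dy)=-y(1-y)k''(dy)$ is a nonnegative measure. By \eqref{eq:tent}, $|\pi|=2\int k\,du$. Define
\[
m=\int|\pi_{a,z}|\,\pi_{a,z}\,\xi(da,dz).
\]
Then $|m|=4\int(\int k\,du)^2d\xi=4\Lambda$. For real $x_i$ and $u_i\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_ix_ik(u_i)\Big)^2\le|\pi|\int\Big(\sum_ix_ie_y(u_i)\Big)^2\pi(dy).
\]
Integrating against $\xi$ shows that $C_m-C$ is positive semidefinite.

Now $\tau$ is a.s.\ linear if and only if $w$ is constant, that is, $\mu((0,\infty))=0$. As $k_{0,z}=z(1-z)e_z$, we then have $C=C_m$. The case $\mu=\delta_0$ gives the formula for a one-factor diffusion.

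For $a>0$, the derivative $k_{a,z}'=P_ag_z$ is continuous and not identically zero. So $\pi_{a,z}$ is nonzero and has no atoms. Since $\langle e_y,e_{y'}\rangle<1/3$ for $y\neq y'$, we get $\|k_{a,z}\|^2<|\pi_{a,z}|^2/3$, which is the strict form of an inequality of Favard (1933). If $\mu((0,\infty))>0$, then \eqref{eq:mix} gives $\tilde\Sigma<|m|/3$. \qed

\begin{lemma}\label{l:rich}
Let $m$ be a finitely supported probability measure on $(0,1)$. There is a sequence of one-factor diffusions that satisfy Assumption \ref{a:mix}, along which $C/(4\Lambda)\to C_m$ uniformly and $C(u,u)/(\Lambda u(1-u))$ is uniformly bounded.
\end{lemma}
\textbf{Proof.} Start from the log-normal model, and let $s_0$ and $m_0$ be as in Lemma \ref{l:tent}. This model has a spectral gap, so $C_{m_0}(u,u)=O(u(1-u))$. For a smooth probability density $p$ with compact support in $(0,1)$ and $M>0$, keep the speed measure and take the new scale function
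\[
ds=ds_0+\frac{Mp(z)}{2z^2(1-z)^2}dz .
\]
The marginal law is unchanged. As $ds/ds_0$ is bounded above and below, the Dirichlet forms are comparable. So the new diffusion has a spectral gap and is exponentially mixing. Its measure in Lemma \ref{l:tent} is $m_0+Mp(z)dz$. Let $M\to\infty$, and let $p(z)dz\to m$ weakly with supports in a fixed compact subset of $(0,1)$. \qed

\subsection*{Proof of Theorem \ref{t:mono}}

The function $K_t(\cdot,v)$ is concave and vanishes at $0$ and $1$. Hence $K_t(u,v)\geq K_t(v,v)e_v(u)$. Adding the same inequality with $u$ and $v$ exchanged, and integrating over $t$, gives
\begin{equation}\label{eq:amgm}
C(u,v)\geq\tfrac12\big(C(u,u)e_u(v)+C(v,v)e_v(u)\big)\geq\sqrt{C(u,u)C(v,v)}\sqrt{e_u(v)e_v(u)} .
\end{equation}
For $u<v$, the last factor is $\sqrt{u(1-v)/(v(1-u))}=\operatorname{corr}(\mathbb B(u),\mathbb B(v))$.

Let $R$ and $R_0$ be the correlation matrices of $G$ and $\mathbb B$ at points $0<u_1<\dots<u_k<1$. As $\mathbb B$ is Markov with positive correlations, $R_0^{-1}$ is tridiagonal with nonpositive off-diagonal entries. Apply (R1) to $(1-\epsilon)R+\epsilon R_0$ and let $\epsilon\to0$. This proves \eqref{eq:mono} for a finite set of points. We conclude by increasing the set to a dense one. The equality case follows from $C=2K_0/\kappa$. \qed

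\subsection*{Proof of Corollary \ref{c:ks}}

Put $\omega(u)=\min\{u(1-u)/C(u,u),\bar N\}$. By Lemma \ref{l:block}, $N(x)/T\to\omega(F(x))$ in probability, uniformly on $\{\delta\le F\le1-\delta\}$. Off this set, $\sqrt{N}\,|F_{n,T}-F|\le\sqrt{\bar N}\,|G_{n,T}|$. That part is negligible as $T\to\infty$ and then $\delta\to0$, because $G$ is continuous with $G(0)=G(1)=0$. The statistic therefore converges in law to $\sup_u\sqrt{\omega(u)}|G(u)|$. Now use \eqref{eq:mono} with $\beta(u)=\sqrt{u(1-u)}$ and the continuity of the law of $\sup|\mathbb B|$. For the refresh process with $\kappa\le2\bar N$, $\sqrt\omega\,G$ is a Brownian bridge. \qed

\subsection*{Proof of Theorem \ref{t:34}}

For (i), integrate the first inequality of \eqref{eq:amgm} over $[0,1]^2$ and use \eqref{eq:tent}. That inequality is an equality when $C$ is proportional to $K_0$. For (ii), Lemma \ref{l:tent} and \eqref{eq:tent} give
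\[
\tilde\Sigma\le\int_0^1C_m(u,u)du=\frac{|m|}3=\frac43\Lambda,
\]
with equality exactly when $\tau$ is a.s.\ linear. In (iii), the generator of $V$ is $h\mapsto(\sigma_V^2fh')'/(2f)$. So $ds(F(x))=2dx/(\sigma_V(x)^2f(x))$, and $\tilde\Sigma=|m|/3$ becomes \eqref{eq:closed}. \qed

\subsection*{Proof of Corollary \ref{c:size}}

By Lemma \ref{l:block}, both versions of the statistic converge in law to $Q_\lambda$, where $\lambda_1\geq\lambda_2\geq\cdots$ are the eigenvalues of $C/\tilde\Sigma$ on $L^2(0,1)$. Hence $\alpha^*=\PP(Q_\lambda>\chi^2_{1-\alpha})$, and the upper bound is (R3).

Testing $C$ against the constant function gives $\lambda_1\geq\Lambda/\tilde\Sigma\geq\theta$. Keep finitely many leading positive eigenvalues and rescale them to sum to one. For all large $k$, the resulting vector, padded with zeros, majorizes $(\theta,(1-\theta)/k,\ldots,(1-\theta)/k)$. As $\chi^2_{1-\alpha}>2$, (R3) applies. Letting $k\to\infty$ and then removing the truncation proves \eqref{eq:size}.

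For the examples, we use Lemma \ref{l:rich}. Along its sequences, the eigenvalues and the trace converge, so $\lambda$ converges in $\ell^1$. A point mass $m$ gives $\lambda=(1,0,\ldots)$, and $\alpha^*\to\alpha$. The measure $(\delta_\epsilon+\delta_{1-\epsilon})/2$ gives, as $\epsilon\to0$, the kernel $(uv+(1-u)(1-v))/2$, for which $\lambda=(3/4,1/4,0,\ldots)$. In polar coordinates,
\[
\alpha^*\to\frac1\pi\int_0^\pi\exp\Big(-\frac{\chi^2_{1-\alpha}}{1+\frac12\cos\phi}\Big)d\phi,
\]
which is approximately $0.0304$ for $\alpha=0.05$. \qed

\subsection*{Proof of Theorem \ref{t:max}}

Let $m$ be a probability measure with atoms $z_1<\dots<z_k$. Put $z_0=0$, $z_{k+1}=1$ and $r_j=m((0,z_j])$. Let $z(r)$, $0<r<1$, be the quantile function of $m$. If $W$ is a Brownian motion, then
\[
G_m(u)=\int_0^1e_{z(r)}(u)\,dW_r
\]
has covariance $C_m$. Steps 1--4 show that, for $S$ independent of $W$,
\begin{equation}\label{eq:goal}
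\PP\big(\sup_uG_m(u)>cS\big)\le2\PP(t_\nu>c).
\end{equation}

\emph{Step 1: At the maximum, two martingales meet.} Define a forward and a backward martingale, with their variances, by
\[
M^+_r=\int_0^r\frac{dW_y}{1-z(y)},\quad M^-_r=\int_r^1\frac{dW_y}{z(y)},\quad
A(r)=\int_0^r\frac{dy}{(1-z(y))^2},\quad B(r)=\int_r^1\frac{dy}{z(y)^2}.
\]
From the definition of $e_z$,
\begin{align*}
G_m(u)&=(1-u)M^+_{r_j}+uM^-_{r_j},&&z_j\le u\le z_{j+1},\quad 0\le j\le k,\\
G_m(z_j)&=(1-z_j)M^+_r+z_jM^-_r,&&r_{j-1}\le r\le r_j,\quad 1\le j\le k .
\end{align*}
Fix $x>0$ and suppose that $\sup G_m>x$. The maximum is attained at some $z_j$ with $1\le j\le k$. By the first identity, the slopes on either side of $z_j$ show that $M^--M^+$ is nonnegative at $r_{j-1}$ and nonpositive at $r_j$. So $M^+_r=M^-_r$ for some $r\in[r_{j-1},r_j]$. By the second identity, the common value is $G_m(z_j)>x$. Therefore
\[
\{\sup G_m>x\}\subset\{L<R\},\qquad L=\inf\{r:M^+_r\geq x\},\quad R=\sup\{r:M^-_r\geq x\},
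\]
with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

\emph{Step 2: Decoupling.} Let $L'=\inf\{r:Z_1^2A(r)\geq x^2\}$ and $R'=\sup\{r:Z_2^2B(r)\geq x^2\}$. By the reflection principle, $L\overset d=L'$ and $R\overset d=R'$. For $r\le r'$, the events $\{L\le r\}$ and $\{R\geq r'\}$ involve increments of $W$ over non-overlapping intervals. Hence
\[
\PP(L\le r,R\geq r')=\PP(L'\le r,R'\geq r').
\]
The laws of $(L,R)$ and $(L',R')$ thus agree on the Borel subsets of each rectangle $[0,r]\times[r,1]$. Countably many of these cover $\{0\le y<y'\le1\}$, so $\PP(L<R)=\PP(L'<R')$. It follows that
\begin{equation}\label{eq:dec}
\PP(\sup G_m>x)\le\PP\Big(\max_{0\le r\le1}\min\{Z_1^2A(r),Z_2^2B(r)\}\geq x^2\Big).
\end{equation}

\emph{Step 3: A bound that is linear in $m$.} Put
\[
p_z=\frac{Z_1^2}{(1-z)^2},\qquad p'_z=\frac{Z_2^2}{z^2},\qquad \ell_z=\frac{p'_z}{p_z+p'_z},\qquad X_z=\ell_zp_z=(1-\ell_z)p'_z .
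\]
As $\ell_z$ decreases in $z$ and $z(\cdot)$ is nondecreasing, for $0<r<1$,
\begin{equation}\label{eq:lin}
\min\{Z_1^2A(r),Z_2^2B(r)\}\le\ell_{z(r)}\int_0^rp_{z(y)}dy+(1-\ell_{z(r)})\int_r^1p'_{z(y)}dy\le\int X_z\,m(dz).
\end{equation}
Next, $1/X_z=(1-z)^2/Z_1^2+z^2/Z_2^2$. This has the law of a sum of independent Brownian passage times to the levels $1-z$ and $z$, and hence of the passage time to level $1$. So $X_z\overset d=Z^2$ for every $z$, an identity that goes back to Shepp (1964).

\emph{Step 4: Convexity.} Write $X_z=(Z_1^2+Z_2^2)\Theta_z$. The process $\Theta$ depends only on the angle of $(Z_1,Z_2)$, so it is independent of $Z_1^2+Z_2^2$. By the Cauchy--Schwarz inequality, $0<\Theta_z\le1$ a.s. With $S$ independent of $(Z_1,Z_2)$, define
\[
h(\vartheta)=\PP\big((Z_1^2+Z_2^2)\vartheta\geq c^2S^2\big)=\Big(1+\frac{c^2}{\nu\vartheta}\Big)^{-\nu/2},
\]
which reads $\exp(-c^2/(2\vartheta))$ if $\nu=\infty$. The sign of $h''(\vartheta)$ is that of $(1-2/\nu)c^2-4\vartheta$. Hence $h$ is convex on $(0,1]$ for $c\geq c_\nu$. Use \eqref{eq:dec} with $x=cS$, then \eqref{eq:lin}, and then Jensen's inequality:
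\[
\PP(\sup G_m>cS)\le\EE\,h\Big(\int\Theta_z\,m(dz)\Big)\le\int\EE\,h(\Theta_z)\,m(dz)=\PP(Z^2\geq c^2S^2).
\]
This is \eqref{eq:goal}.

\emph{Step 5: The upper bounds.} Any probability measure $m$ on $(0,1)$ is a weak limit of finitely supported ones, and the kernels $C_m$ then converge pointwise. So \eqref{eq:goal} holds for any such $m$, with the supremum taken over finitely many points.

For a one-factor diffusion, $G/(2\sqrt\Lambda)$ has covariance $C_m$ for a probability measure $m$, by Lemma \ref{l:tent}. Under Assumption \ref{a:diff}, its covariance is dominated by such a $C_m$, and we apply (R2) conditionally on $S$, followed by a union bound over the two signs. Increasing the finite set of points to a dense one proves \eqref{eq:one} and \eqref{eq:two}.

\emph{Step 6: Sharpness.} Let $m$ be uniform on the points $z_j=\epsilon^{k+1-j}$, $j=1,\ldots,k$. As $\epsilon\to0$, $e_{z_j}(z_i)\to1_{\{j\le i\}}$. So $(G_m(z_i))_{i\le k}$ converges in law to $(W_{i/k})_{i\le k}$. Apply Lemma \ref{l:rich}, and let $\epsilon\to0$ and then $k\to\infty$. The suprema of the left-hand sides of \eqref{eq:one} and \eqref{eq:two} are therefore at least $\PP(\sup_{[0,1]}W>cS)$ and $\PP(\sup_{[0,1]}|W|>cS)$. The first equals $2\PP(t_\nu>c)$. For the second, condition on $S$ and keep two terms of the alternating series
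\[
\PP\big(\sup_{[0,1]}|W|>x\big)=4\sum_{j\geq0}(-1)^j\PP\big(Z>(2j+1)x\big).
\]
\qed

\subsection*{Proof of Corollary \ref{c:band}}

By Theorem \ref{t:34}, $\Lambda>0$. By Lemma \ref{l:block}(i), $\sup_x|F_{n,T}(x)-F(x)|/(2\hat s)$ converges in law to $\sup|G|/(2\sqrt\Lambda S)$, with $\nu=q-1$. Apply \eqref{eq:two} with $c\uparrow t_{\nu,1-\alpha/4}$.

It remains to check that $t_{\nu,0.9875}>c_\nu$. For $\nu\geq10$, we have $t_{\nu,0.9875}>2.24>\sqrt5\geq c_\nu$. For $5\le\nu\le9$, we have $t_{\nu,0.9875}>2.68>c_5\geq c_\nu$. For $\nu=3,4$, we have $t_{\nu,0.9875}>3.49>c_3\geq c_\nu$. \qed

\subsection*{Proof of Proposition \ref{p:neg}}

(i) Let $Y^1,\ldots,Y^k$ be refresh processes with rate one and uniform marginal on $(0,1)$. Let $J$ be a refresh process with rate $\kappa$ and uniform marginal on $\{1,\ldots,k\}$. Take them independent, and set $U_t=(J_t-1+Y_t^{J_t})/k$ and $V_t=F^{-1}(U_t)$, with $F$ log-normal. Assumption \ref{a:mix} holds.

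Write $u=(j-1+y)/k$ and $v=(j'-1+y')/k$, with $y,y'\in(0,1]$. Conditioning on whether $J$ is refreshed before time $t$ gives
\[
\big|K_t(u,v)-k^{-2}e^{-t}1_{\{j=j'\}}K_0(y,y')\big|\le e^{-\kappa t}.
\]
As $\kappa\to\infty$, $C$ thus tends uniformly to $2k^{-2}1_{\{j=j'\}}K_0(y,y')$. This is the covariance of $k$ independent bridges placed side by side. In this limit, the values of $G$ at the $k$ midpoints are independent, and each has variance $3k\Lambda$. Moreover, $\int G^2du/\tilde\Sigma$ is an average of $k$ i.i.d.\ variables with mean one and a fixed law. All three claims follow by letting $k\to\infty$.

(ii) We work in $L^2(du/(u(1-u)))$. As $z\to0$, the integrals of both $e_z$ and $e_z^2$ against this weight are $\log(1/z)+O(1)$. Let $z_j=\exp(-M^j)$ for $j=1,\ldots,k$. Since $0\le e_z\le1$, the functions $M^{-j/2}e_{z_j}$ become orthonormal as $M\to\infty$. Let $m$ give $z_j$ a weight proportional to $M^{-j}$. Under the covariance $C_m$, the variance of $Q_{AD}/\EE[Q_{AD}]$ then tends to $2/k$.

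This variance is twice the squared Hilbert--Schmidt norm of the covariance divided by its squared trace. By dominated convergence, it converges along the diffusions of Lemma \ref{l:rich}. Since $k$ is arbitrary and $\chi^2_{1-\alpha}>1$, Chebyshev's inequality completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Bakirov, N. K. (1995). Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. \emph{Theory Probab. Appl.} 40, 340--348.
\item Barndorff-Nielsen, O. E. and N. Shephard (2001). Non-Gaussian Ornstein--Uhlenbeck-based models and some of their uses in financial economics. \emph{J. R. Stat. Soc. B} 63, 167--241.
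\item B\"uhlmann, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. \emph{Ann. Statist.} 22, 995--1012.
\item Chen, K., A. F. Galvao, S. Rho, T. J. Vogelsang and J. Yoon (2026). Fixed-smoothing uniform inference for quantile regression. arXiv:2609.05883.
\item Christensen, K., M. Thyrsgaard and B. Veliyev (2019). The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing. \emph{J. Econometrics} 212, 556--583. arXiv:2601.20469.
\item Dehay, D. (2005). On invariant distribution function estimation for continuous-time stationary processes. \emph{Bernoulli} 11, 933--948.
\item Favard, J. (1933). Sur les valeurs moyennes. \emph{Bull. Sci. Math.} 57, 54--64.
\item Gleser, L. J. and D. S. Moore (1983). The effect of dependence on chi-squared and empiric distribution tests of fit. \emph{Ann. Statist.} 11, 1100--1108.
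\item Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\item It\^o, K. and H. P. McKean (1965). \emph{Diffusion Processes and Their Sample Paths}. Springer.
\item Kleptsyna, M. and Yu. A. Kutoyants (2013). On asymptotically distribution free tests with parametric hypothesis for ergodic diffusion processes. arXiv:1305.3382.
\item Kutoyants, Yu. A. (2004). \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.
\item Kutoyants, Yu. A. (2010). On the goodness-of-fit testing for ergodic diffusion processes. \emph{J. Nonparametr. Stat.} 22, 529--543.
\item Lehmann, E. L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} 37, 1137--1153.
\item Li, J., V. Todorov and G. Tauchen (2013). Volatility occupation times. \emph{Ann. Statist.} 41, 1865--1891.
\item Negri, I. (1998). Stationary distribution function estimation for ergodic diffusion process. \emph{Stat. Inference Stoch. Process.} 1, 61--84.
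\item Negri, I. and Y. Nishiyama (2009). Goodness of fit test for ergodic diffusion processes. \emph{Ann. Inst. Statist. Math.} 61, 919--928.
\item Roosta-Khorasani, F. and G. J. Sz\'ekely (2015). Schur properties of convolutions of gamma random variables. \emph{Metrika} 78, 997--1014. arXiv:1601.04731.
\item Royen, T. (2015). Some probability inequalities for multivariate gamma and normal distributions. arXiv:1507.00528.
\item Shao, X. and D. N. Politis (2013). Fixed $b$ subsampling and the block bootstrap: improved confidence sets based on $p$-value calibration. \emph{J. R. Stat. Soc. B} 75, 161--184.
\item Shepp, L. (1964). Normal functions of normal random variables. \emph{SIAM Rev.} 6, 459--460.
\item Sz\'ekely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.
\item Vehtari, A., A. Gelman, D. Simpson, B. Carpenter and P.-C. B\"urkner (2021). Rank-normalization, folding, and localization: an improved $\hat R$ for assessing convergence of MCMC. \emph{Bayesian Anal.} 16, 667--718.
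\end{list}
\end{document}
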